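# A SHARP FAITHFULNESS THRESHOLD FOR VARIABLE GROUPING IN LINEAR GAUSSIAN CAUSAL DISCOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Divide-and-conquer causal discovery is useful only if dividing is cheap. The recent DEFT framework divides $d$ variables into causally ordered groups with $O(d^2)$ independence tests. However, it relies on an oracle that detects every dependence, no matter how long the causal chain carrying it. In this paper, we determine how far this requirement can be relaxed for linear Gaussian models without hidden variables. Suppose that dependence is guaranteed only along open walks whose directed segments have at most $L$ edges. If $L\ge (d-1)/2$, the quadratic bound survives. For smaller $L$, every test-based algorithm needs $\Omega(2^{d/2-L}/d)$ tests in the worst case to find the groups. Furthermore, for $L\le d/8$, a class of graphs that is fully learnable with $O(d^3)$ tests under faithfulness needs $d^{\Omega(\log d)}$ tests. Finally, unless NP = RP, no polynomial-time algorithm finds the groups from samples, even for faithful models in which all nonzero partial correlations but one are at least inverse-polynomial.

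## 1 INTRODUCTION

Causal discovery recovers a directed acyclic graph (DAG) from the independencies among its variables (Spirtes et al., 2000). In the worst case this takes exponentially many conditional independence tests (CITs), which motivates first splitting the variables into smaller problems. The DEFT framework (Anonymous, 2027) does so by the rule

$$x \text{ and } y \text{ share a group}\iff \Phi(x)=\Phi(y), \tag{1}$$

where $\Phi(x)$ is the set of variables marginally d-connected to $x$. The groups, their order and the edges between them are found with $O(d^2)$ CITs.

This guarantee assumes faithfulness, and DEFT's main experiments use oracle tests for the decomposition. Dependence carried by a long causal chain, however, is often too weak to detect. We ask how long the detectable chains must be for cheap decomposition to be possible.

**Existing Works.** The PC algorithm needs faithfulness only on paths of one or two edges (Ramsey et al., 2006), so long chains are not needed to *identify* the groups. One might therefore hope for a polynomial decomposition under PC's assumption. Known exponential lower bounds (Mokhtarian et al., 2020; Zhang et al., 2024; Franquesa Monés et al., 2026) leave this open. They concern the whole Markov equivalence class under faithfulness, where the groups are easy to find. Section 5 gives more detail.

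**High-Level Solution.** In a linear model, a long-range dependence can cancel only if it travels along two long routes. There is no room for both when $d\le 2L+1$. When there is room, we use the two routes to make late variables look like early ones, and we use the spare variables to hide every test that would tell them apart.

**Contributions.** All results concern models without hidden variables.

1. For linear Gaussian models, we locate the threshold at $L=d/2$ up to a logarithmic additive term. Grouping is quadratic for $L\ge(d-1)/2$ (Theorem 1) and needs $\Omega(2^{d/2-L}/d)$ CITs below it (Theorem 2).

2. We show that the loss carries over to complete causal discovery. Graphs that repeated grouping reduces to blocks of size at most $g$ are learnable with $O(d^3+2^gd^2)$ CITs under faithfulness. For $L\le d/8$ and each fixed $g$, they need $\Omega(d^g)$ CITs (Theorem 3).

3. We show that direct access to samples does not replace the oracle. In faithful Gaussian models, a single weak correlation rules out polynomial-time grouping unless NP = RP (Theorem 4).

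## 2 PRELIMINARIES

**Graphical Models.** Let $G$ be a DAG on a set $V$ of $d$ variables, with parent sets $\mathrm{Pa}(\cdot)$ and ancestor sets $\mathrm{An}(\cdot)$. Every node is its own ancestor and descendant. A set $S$ is *ancestral* if $\mathrm{An}(S)=S$. In a *linear Gaussian model*, each variable is a weighted sum of its parents plus independent Gaussian noise of positive variance. We write $\Sigma$ for the covariance matrix and $\sigma_{xy|C}$ for the partial covariance given $C$. Thus $x\perp y\mid C$ iff $\sigma_{xy|C}=0$.

**Statistical Relations.** A walk is *open* given $C$ if its colliders are in $C$ and its other nodes are not. Two nodes are d-connected given $C$ iff an open walk joins them (Shachter, 1998). The *depth* of a walk is the largest number of consecutive edges pointing in the same direction.

**Assumption 1** ($L$-Faithfulness)**.** *The distribution is Markov to $G$, and $x\not\perp y\mid C$ whenever $x$ and $y$ are joined by a walk of depth at most $L$ that is open given $C$.*

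Throughout, $L\ge1$. The assumption covers every open walk with at most $L$ edges, and for $L\ge d-1$ it is faithfulness. For $L\ge2$ it implies adjacency and orientation faithfulness, under which PC recovers the Markov equivalence class (Ramsey et al., 2006) with at most $d^22^d$ CITs.

We use two standard facts.

- **(F1)** $x$ and $y$ are d-connected given $C$ iff the moral graph of $\mathrm{An}(C\cup\{x,y\})$ has an $x$–$y$ path avoiding $C$ (Lauritzen et al., 1990). The moral graph joins nodes that are adjacent or share a child.
- **(F2)** On any DAG, almost all edge weights give a faithful linear Gaussian model (Spirtes et al., 2000). By rescaling variables, this also holds with the noise variances fixed.

**Groups.** Let $\Phi(x)=\{y:\mathrm{An}(x)\cap \mathrm{An}(y)\neq\emptyset\}$ and define the *groups* of $G$ by (1). The *causal graph of groups* has an edge $R\to R'$ iff $G$ has an edge from $R$ to $R'\ne R$. As observed by Anonymous (2027), $x\to y$ implies $\Phi(x)\subseteq\Phi(y)$. Sorting the groups by $|\Phi|$ therefore makes every edge between groups point forward. Markov equivalent DAGs have the same groups.

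A CIT reports exactly whether an independence holds in the distribution. Algorithms may be adaptive and randomized, and may condition on sets of any size.

## 3 VARIABLE GROUPING UNDER BOUNDED-DEPTH FAITHFULNESS

### 3.1 An Overview

**A. Above the Threshold.** When $d\le2L+1$, every long-range covariance factors through a single bottleneck variable, so it cannot cancel (Section 3.2).

**B. Hard Models.** Below the threshold, we build models in which almost every CIT gives the same answer whatever the groups are (Section 3.3).

**C. Lower Bounds.** These models give an exponential bound for grouping (Section 3.4) and a separation for complete causal discovery (Section 3.5).

Table 1: **Worst-case number of CITs for grouping in linear Gaussian models.** Here $\epsilon>0$ is fixed.

| Assumption | CITs | Source |
|---|---|---|
| Faithfulness | $O(d^2)$ | DEFT |
| $L\ge(d-1)/2$ | $O(d^2)$ | Theorem 1 |
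| $L\le d/2-\omega(\log d)$ | superpolynomial | Theorem 2 |
| $2\le L\le(1/2-\epsilon)d$ | $2^{\Theta(d)}$ | Theorem 2 and PC |

### 3.2 The Quadratic Regime

**Theorem 1** (Quadratic Decomposition)**.** *In an $L$-faithful linear Gaussian model with $d\le 2L+1$, two variables are correlated iff they have a common ancestor. Consequently, the groups and their causal graph can be found with at most $d(d-1)$ CITs.*

The proof is in Appendix A.1.

### 3.3 Construction of Hard Models

**Definition 1** (Two-Route Graph)**.** Fix $r\in\{1,2\}$, $g\ge1$ and $n\ge g+3$. Arrange $1+2rL+2n$ nodes in the layers

$$W,\ \{u\},\ A_1,\dots,A_L,\ F,\ B_1,\dots,B_L,\ D,\ Q,$$

where $|W|=|Q|=g$, $|F|=|D|=n-g$ and $|A_i|=|B_i|=r$. The edges are as follows.

(i) From $\{u\}$ onward, every node of a layer points to every node of the next layer.

(ii) Every node of $W$ or $F$ points to every node of every later layer, except that $u$ has no parents.

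(iii) Every node of $B_1$ or $Q$ is a child of every node of every earlier layer.

(iv) $W$ and $Q$ each carry a complete DAG. The other layers have no internal edges.

The groups are $\{u\}$, $W$ and the rest. Influence travels from $u$ to $D$ along one route through the $A_i$ and another through the $B_i$. Every directed path from $u$ to $D$ has at least $L+1$ edges.

Put $T=W\cup D$ and $M=F\cup Q$, each of size $n$. Call a triple $(x,y\mid C)$ *exceptional* if $u\in\{x,y\}$ and $C\cup\{x,y\}\subseteq T\cup\{u\}$. We make the two routes cancel at $D$ without creating any further independence.

**Lemma 1** (Exact Cancellation)**.** *The two-route graph has a linear Gaussian model in which $x\perp y\mid C$ iff the triple is d-separated or exceptional. This model is $L$-faithful.*

**Lemma 2** (Hidden Separators)**.** *If $C\cap T\ne W$ and $C\cap M\neq F$, then every non-exceptional triple $(x,y\mid C)$ is d-connected.*

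The proofs are in Appendices A.2 and A.3. Intuitively, a separating set must contain the common causes $W$. If it also contains a node of $D$, it opens the colliders in $B_1$, and must then contain all of $F$. If it contains a node of $Q$, it connects everything.

**Remark 1.** On this model, marginal tests report the groups $\{u\}$, $T$ and the rest, with $T$ before the rest. This order reverses every edge from $F\cup B_L$ to $D$.

### 3.4 The Exponential Regime

**Theorem 2** (Lower Bound for Grouping)**.** *Let $n=\lfloor (d-2L-1)/2\rfloor\ge5$. For every algorithm that makes at most $t$ CITs, there is an $L$-faithful linear Gaussian model on $d$ variables whose groups it finds with probability at most $(2t+1)(n+1)/2^n$. Success probability $2/3$ therefore requires $\Omega(2^{d/2-L}/d)$ CITs.*

The proof is in Appendix A.4. It also covers tests between sets of variables.

The bound extends to the causally consistent partition graph (CCPG) of Shiragur et al. (2024), which takes $O(d^5)$ CITs under faithfulness. We need only three properties of that partition. Its quotient graph is acyclic. Each part has a unique *root*, a node with no proper ancestor in the part. A part that sends an edge into another part contains a parent of that part's root.

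**Corollary 1.** *The bound of Theorem 2 also holds for finding any CCPG.*

### 3.5 Complexity of Complete Causal Discovery

The graphs above have one large group, so one might suspect that decomposition would not help on them anyway. With $r=2$, however, using DEFT's grouping again inside each group breaks them into small pieces.

**Definition 2** (Width)**.** Split $G$ into its groups, split each induced subgraph into its own groups, and continue until no part splits. The final parts are *blocks*. The *width* of $G$ is the size of its largest block.

**Theorem 3** (Separation at Small Width)**.**

*(i) Under faithfulness, one algorithm finds the Markov equivalence class of every DAG, using $O(d^3+2^gd^2)$ CITs when the width is $g$.*

*(ii) Let $g\ge1$ and $n=\lfloor(d-4L-1)/2\rfloor\ge g+3$. For every algorithm that makes at most $t$ CITs, there is an $L$-faithful linear Gaussian model on $d$ variables, of width $g$, whose groups it finds with probability at most $(2t+1)/\binom ng$. The same holds for finding the equivalence class.*

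The proof is in Appendix A.5.

**Remark 2.** Let $L\le d/8$. For every fixed $g$, the cost rises from $O(d^3)$ to $\Omega(d^g)$. For $g=\lceil\log_2d\rceil$, it rises from $O(d^3)$ to at least $d^{(1-o(1))\log_2d}$.

## 4 THE FINITE-DATA REGIME

Lower bounds on CITs do not constrain methods that read the data directly. We now consider arbitrary algorithms and exactly faithful models.

**Definition 3** (One Weak Correlation)**.** Let $\mathcal N_c$ be the class of faithful linear Gaussian models with covariance eigenvalues in $[1/2,2]$ in which every nonzero partial correlation has absolute value at least $d^{-c}$, with at most one exception. The exception must be the marginal correlation of a pair joined by no open walk with fewer than three edges.

This class is statistically easy. Polynomially many samples estimate $\Sigma$, and hence all partial correlations, to within $d^{-c}/4$. PC with threshold $d^{-c}/2$ then finds the equivalence class, possibly in exponential time. If the exception is forbidden, thresholding marginal correlations finds the groups in polynomial time.

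**Theorem 4** (Hardness without an Oracle)**.** *There is a constant $c$ such that, unless NP = RP, no randomized algorithm with access to samples runs in time polynomial in $d$ and outputs the number of groups with probability at least $2/3$ on every model in $\mathcal N_c$. This holds even if that number is promised to be $1$ or $3$.*

The proof is in Appendix A.6.

## 5 RELATED WORKS

**Decomposition by independence tests.** Textor et al. (2015) and Deligeorgaki et al. (2022) studied what marginal independencies reveal about a DAG. The monotonicity of $\Phi$ is used for sorting by Reisach et al. (2026) and for decomposition by Anonymous (2027). Conditioning on a known ancestral set, as in Theorem 3(i), follows Shiragur et al. (2024).

**Lower bounds.** Under faithfulness, finding the equivalence class takes $\Omega(d^2+d\Delta2^\Delta)$ CITs at in-degree $\Delta$ (Mokhtarian et al., 2020) and $2^{\Omega(s)}$ CITs at undirected clique size $s$ (Zhang et al., 2024; Franquesa Monés et al., 2026). We borrow from these works the idea of hiding one separating set among exponentially many. The new step is to make the marginal structure depend on that set. Chickering et al. (2004) proved NP-hardness of large-sample structure learning, using distributions that need not be faithful to a DAG on the observed variables.

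**Weaker faithfulness.** Uhler et al. (2013) showed that near-violations of faithfulness are common. Sondhi and Shojaie (2019) used the weakness of long paths to accelerate PC, and Jahn et al. (2026) studied a different hierarchy of weakened assumptions. The bottleneck factorization in Theorem 1 is an instance of trek separation (Sullivant et al., 2010).

## 6 CONCLUSION

In linear Gaussian models, faithfulness to depth $2$ identifies DEFT's groups, but finding them with polynomially many tests requires faithfulness to depth $d/2-O(\log d)$. DEFT's assumption can thus be halved in depth at no cost, and essentially no further.

## A PROOFS

### A.1 Proof for Theorem 1

Variables with no common ancestor are uncorrelated. We prove the converse **by contradiction**. Among uncorrelated pairs with a common ancestor, choose $x,y$ minimizing $|\mathrm{An}(x)|+|\mathrm{An}(y)|$.

Let $z$ be their last common ancestor in a topological order. Shortest directed paths from $z$ to $x$ and to $y$ form an open walk given $\emptyset$. One of them, say the path to $x$, must therefore have more than $L$ edges. Its nodes after $z$ lie outside $\mathrm{An}(y)$, so $|\mathrm{An}(y)|\le d-L-1\le L$. Every ancestor of $y$ thus reaches $y$ within $L$ steps. By $L$-faithfulness, none reaches $x$ within $L$ steps.

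Let $N_i$ be the set of nodes whose shortest directed path to $x$ has $i$ edges. The sets $N_1,\dots,N_L$ are nonempty, disjoint and contain neither $x$ nor $y$. Since $d-2<2L$, one of them is a singleton $\{m\}$. Distance to $x$ drops by at most one along an edge, so every directed path from $\mathrm{An}(y)$ to $x$ passes through $m$.

Let $\Lambda_{xs}$ be the total effect of $s$ on $x$, and $\omega_s$ the noise variance of $s$. Then $\Lambda_{xs}=\Lambda_{xm}\Lambda_{ms}$ for $s\in\mathrm{An}(y)$, so

$$0=\Sigma_{xy}=\sum_{s\in \mathrm{An}(y)}\omega_s\Lambda_{xs}\Lambda_{ys}=\Lambda_{xm}\Sigma_{my}.$$

A shortest directed path from $m$ to $x$ has at most $L$ edges and is open given $\mathrm{Pa}(m)$. Hence $\omega_m\Lambda_{xm}=\sigma_{xm|\mathrm{Pa}(m)}\ne0$, and $\Sigma_{my}=0$. But $z$ is a common ancestor of $m$ and $y$, and $\mathrm{An}(m)\subsetneq\mathrm{An}(x)$. This contradicts minimality.

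Thus $\binom d2$ marginal tests give the ordered groups $R_1,\dots,R_K$. For $i<j$, test each $x\in R_i$ against each $y\in R_j$ given $(R_1\cup\dots\cup R_{j-1})\setminus R_i$. If $G$ has no edge from $R_i$ to $R_j$, all these triples are d-separated by (F1). If it has one, that edge's endpoints are dependent. This takes at most $\binom d2$ further tests. □

### A.2 Proof for Lemma 1

Fix unit noise variances and write $h_z=\mathrm{Cov}(u,z)$. Let $h'$ be the restriction of $h$ to $F\cup B_L$. Let $\Theta$ be the set of edge weights with $h'\ne0$ and $h_z=0$ for all $z\in D$. On $\Theta$, the variable $u$ is independent of $T$, so all exceptional triples are independent.

For $z\in D$ we have $h_z=\langle\beta_z,h'\rangle$, where $\beta_z$ lists the weights from $F\cup B_L$ to $z$. The vector $h'$ does not depend on any $\beta_z$. Replacing each $\beta_z$ by its orthogonal projection onto $(h')^\perp$ defines a rational map $\pi$ from $\{h'\ne0\}$ onto $\Theta$. Each $\sigma_{xy|C}\circ\pi$ is a rational function, so it is either identically zero or nonzero almost everywhere.

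There are finitely many triples. It therefore suffices to find, for each non-exceptional d-connected triple, one point of $\Theta$ where it is dependent. Put $Z=C\cup\{x,y\}$.

**Case 1: $Z$ meets $Q$ or avoids $D$.** Delete all edges into $D$. The triple remains d-connected. Indeed, if $Z$ meets $Q$, then $x,y$ are adjacent or share a child in $C$, and otherwise $\mathrm{An}(Z)$ avoids $D$. By (F2), generic weights on this subgraph give dependence, and they lie in $\Theta$.

From now on, $Z$ avoids $Q$ and meets $D$.

**Case 2: $C$ contains some $f\in F$.** Take faithful weights on $G$, so that $h_f\neq0$. Change the weights from $f$ to $D$ to make $h$ vanish on $D$. Within $Z$, this only adds multiples of $f$ to variables of $D$. Since $f\in C$, the value $\sigma_{xy|C}\neq0$ is unchanged.

**Case 3: $C$ avoids $F$.** Since $|F|\ge3$, we can choose $f\in F\setminus Z$. Let $H$ be the subgraph consisting of

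- all edges into $B_1$ except those from $u$,
- all edges between consecutive layers of $B_1,\dots,B_L,D$, and
- all edges from $f$ to these layers.

In $H$, the ancestors of $Z$ include $B_1$. In their moral graph, $f$ is thus adjacent to every node of $Z'=Z\setminus\{u\}$. Fix faithful weights on $H$, and let $S$ be the covariance matrix of $Z'$. By (F1), no entry of $S^{-1}$ is zero.

Choose a path $u\to p_1\to\dots\to p_{L+1}$ with $p_i\in A_i$ for $i\le L$ and $p_{L+1}\in F\setminus\{f\}$. Add its edges with weight $\delta>0$. Then set the weights from $u$ to $B_1$ so that $h$ vanishes on $B_1$. Now $h_{p_i}=\delta^i$, and $h$ vanishes off the path. These weights lie in $\Theta$ and tend to those of $H$ as $\delta\to0$.

(a) If $u\notin\{x,y\}$, then $\sigma_{xy|C}$ tends to a nonzero limit, because $u$ is isolated in $H$.

(b) Suppose that $x=u$ and $Z$ meets $A_1\cup\dots\cup A_L\cup F$. Choose the path to meet $Z'$, and let $p_i$ be its first node there. Let $S_\delta\to S$ be the covariance of $Z'$ given $u$. The $(u,y)$ entry of the precision matrix of $Z$ is

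$$-(S_\delta^{-1}h_{Z'})_y=-\delta^i\big((S^{-1})_{yp_i}+o(1)\big),$$

which is nonzero for small $\delta$.

(c) Otherwise $x=u$, and $Z$ meets some $B_j$ because the triple is not exceptional. Return to $H$, delete the edges from $B_L$ to $D$, and add those from $u$ to $B_1$. The ancestors of $Z$ still meet $B_1$, so their moral graph contains the path $u-f-y$. Generic weights on this subgraph give dependence and lie in $\Theta$.

This gives the required model. For $L$-faithfulness, consider an open walk for an exceptional triple. Since $u$ has no parents, the walk leaves $u$ along a directed segment, which ends at the first collider or at the other endpoint. That node lies in $T$ and descends from $u$, so it lies in $D$. The walk therefore has depth at least $L+1$. □

### A.3 Proof for Lemma 2

Put $Z=C\cup\{x,y\}$. If $Z$ meets $Q$, then $x,y$ are adjacent or share a child in $C$. Assume that $Z$ avoids $Q$, and apply (F1).

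If $C$ meets $D$, then $B_1\subseteq\mathrm{An}(Z)$. Since $C\cap M\ne F$, some $f\in F$ lies outside $C$. This node is adjacent to every other node in the moral graph of $\mathrm{An}(Z)$, so $x$ and $y$ are d-connected.

If $C$ avoids $D$, then $C\cap T\neq W$ gives some $w\in W\setminus C$. If $Z\subseteq W\cup\{u\}$, then $x,y\in W$ are adjacent. Otherwise $w\in\mathrm{An}(Z)$, and $w$ is adjacent to every other node except $u$. This settles the case $u\notin\{x,y\}$. If $u\in\{x,y\}$, then $Z\not\subseteq T\cup\{u\}$, so $\mathrm{An}(Z)$ contains a node of $A_1$. That node is a common child of $u$ and $w$, so the moral graph also joins $w$ to $u$. □

### A.4 Proofs for Theorem 2 and Corollary 1

We first prove a bound for any parameters of Definition 1. Fix the labels of $u$, of the layers $A_i$ and $B_i$, and of the sets $T$ and $M$. Draw $W\subset T$ and $Q\subset M$ uniformly among subsets of size $g$, and take the model of Lemma 1.

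Fix the algorithm's random seed. Run it for at most $t$ tests against a reference oracle that answers "independent" exactly on exceptional triples. This run does not depend on $W$ or $Q$.

Each of its conditioning sets satisfies $C\cap T=W$ or $C\cap M=F$ with probability at most $2/\binom ng$. If none does, Lemmas 1 and 2 show that the true run equals the reference run. The groups determine $W$, so the reference output is correct with probability at most $1/\binom ng$. Averaging over seeds, some model has

$$\Pr[\text{success}]\le(2t+1)\Big/\binom ng. \tag{2}$$

A Gaussian independence between sets is determined by the pairwise independencies with the same $C$, so (2) also covers set-valued tests.

For Theorem 2, take $r=1$ and $g=\lfloor n/2\rfloor$, and use $\binom ng\ge2^n/(n+1)$. If $d$ is even, add one isolated variable, which the reference oracle treats as independent of everything. □

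For Corollary 1, it suffices to show that any CCPG determines $W$. An isolated variable forms its own part and can be ignored. Write $A_1=\{a\}$, and note that a root is an ancestor of its whole part.

The part of $u$ has root $u$, so it receives no edge. Every proper descendant of $u$ has a parent in $W$, so this part is $\{u\}$. The part of $a$ receives an edge from $\{u\}$. Its root is thus a child of $u$ and an ancestor of $a$, and so equals $a$. Every node outside $W\cup\{u\}$ descends from $a$. By acyclicity, the parts that send an edge into the part of $a$ have union exactly $W\cup\{u\}$. □

### A.5 Proof for Theorem 3

(i) Suppose that $S$ and $R$ are disjoint, and that $S$ and $S\cup R$ are ancestral. Two nodes of $R$ are d-connected given $S$ iff they have a common ancestor in $G[R]$. Testing all pairs in $R$ given $S$ therefore gives the ordered groups of $G[R]$. Start with $S=\emptyset$ and $R=V$. Whenever $R$ splits, recurse on each group with the earlier groups added to $S$. There are fewer than $2d$ calls, so the ordered blocks cost $O(d^3)$ CITs.

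Let $R$ be a block and $S$ the union of the earlier blocks. For all $y\in R$, $x\in (S\cup R)\setminus\{y\}$ and $J\subseteq R$, test $x$ against $y$ given $(S\cup J)\setminus\{x,y\}$. This takes at most $2^gd^2$ CITs in total. Take a topological order refining the block order. Every nonadjacent pair is d-separated by the other predecessors of its later member, and this set is among those tested. We obtain the skeleton and a separator for every nonadjacent pair, which determine the equivalence class.

(ii) Take $r=2$ in Definition 1, adding an isolated variable if needed. The first split gives $W$, $\{u\}$ and the rest. Every layer from $A_1$ to $D$ consists of at least two mutually nonadjacent nodes, each an ancestor of all later layers. Each further split therefore turns the first remaining layer into singletons, until only $Q$ remains. The width is $g$, and (2) gives the bound. It also applies to the equivalence class, which determines the groups. □

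### A.6 Proof for Theorem 4

Let $\Gamma$ be a graph on $\{1,\dots,k\}$ that has at most one independent set of size $g$, where $1\le g\le k$. Deciding in randomized polynomial time whether it has one implies NP = RP. This follows from Valiant and Vazirani (1986) and the standard parsimonious reduction from 3SAT. That reduction creates a vertex for each satisfying assignment of each clause and joins inconsistent assignments.

**Construction.** The $d=2k+4$ variables are $u$, $v$, $A=\{a_0,\dots,a_k\}$ and $B=\{b_0,\dots,b_k\}$. Two variables of $A\cup B$ *conflict* if their indices are adjacent in $\Gamma$. Let $\eta=d^{-c_0}$ for a large integer constant $c_0$, and let $\theta=\eta/(1+g\eta)$. For $i,j\ge1$ put

$$\kappa_{ij}=1,\qquad\kappa_{i0}=\kappa_{0j}=k,\qquad\kappa_{00}=-g^2-2gk.$$

For $j\ge0$ put $\tau_j=\kappa_{0j}+g\kappa_{1j}$, so that $\tau_0+g\tau_1=0$. Define a symmetric matrix $\Sigma$ with unit diagonal and off-diagonal entries

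$$\Sigma_{ua_i}=\Sigma_{vb_i}=\Sigma_{a_ia_j}=\Sigma_{b_ib_j}=\eta,\qquad \Sigma_{a_ib_j}=\eta\kappa_{ij},$$
$$\Sigma_{ub_j}=\Sigma_{va_j}=\theta\eta\tau_j,\qquad\Sigma_{uv}=0,$$

and then add $\eta^2$ to the entry of every conflicting pair. The matrix is unchanged by the *mirror* map $u\leftrightarrow v$, $a_i\leftrightarrow b_i$.

Below, $O^*(\cdot)$ hides a polynomial in $d$ that does not depend on $c_0$. The eigenvalues of $\Sigma$ are $1+O^*(\eta)$, so all conditional variances lie in $[1/2,1]$. We show that every partial covariance is zero or has absolute value at least $\eta^8$, and we identify the zeros.

**Leading terms.** For a conditioning set $C$, let $p=g-|C\cap\{a_1,\dots,a_k\}|$ and $p_0=\mathbf 1[a_0\notin C]$. Define $q$ and $q_0$ likewise for $B$. Note that $-k<p,q\le g$. Call $A$ *full* if $p=p_0=0$, and $B$ *full* if $q=q_0=0$.

Expand $\Sigma_{CC}^{-1}$ as a Neumann series in $\sigma_{xy|C}=\Sigma_{xy}-\Sigma_{xC}\Sigma_{CC}^{-1}\Sigma_{Cy}$. This gives $\sigma_{xy|C}=\Sigma_{xy}+O^*(\eta^2)$, which settles all pairs except $(u,b_j)$, their mirror images, and $(u,v)$. For these,

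$$\sigma_{ub_j|C}=\eta^2(p\kappa_{1j}+p_0\kappa_{0j})+O^*(\eta^3), \tag{3}$$

$$\sigma_{uv|C}=\eta^3\big(pq+k(pq_0+p_0q)-(g^2+2gk)p_0q_0\big)+O^*(\eta^4). \tag{4}$$

The integer coefficient in (3) vanishes only if $A$ is full. According to the values of $p_0$ and $q_0$, the coefficient in (4) equals $pq$, $q(p+k)$, $p(q+k)$ or $(p+k)(q+k)-(g+k)^2$. It vanishes only if $A$ is full, $B$ is full, or $C=\emptyset$.

**Full sets.** By symmetry, it remains to treat $\sigma_{uy|C}$ with $y\in B\cup\{v\}$ and $A$ full. Let $S=C\cap A$, and let $e_S(z)$ count the members of $S$ that conflict with $z$. Direct substitution gives

$$\mathrm{Cov}\Big(u-\theta\sum_{s\in S}s,\ z\Big)=-\theta\eta^2e_S(z)\qquad\text{for all }z\in S\cup B\cup\{v\}.$$

Let $\beta_z=\sigma_{yz|C\setminus z}/\sigma_{zz|C\setminus z}$ be the regression coefficients of $y$ on $C$. The residual of $y$ is uncorrelated with $S$, so

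$$\sigma_{uy|C}=\theta\eta^2\Big(\sum_{z\in C}\beta_ze_S(z)-e_S(y)\Big). \tag{5}$$

If $e_S$ vanishes on $C\cup\{y\}$, then (5) is zero. This happens exactly when the nonzero indices in $S$ form an independent set $I$ of size $g$ and every $b_j\in C\cup\{y\}$ has $j\in I\cup\{0\}$. Here we use that $I$, being unique, cannot be extended.

Now assume that $e_S$ does not vanish on $C\cup\{y\}$.

(a) Let $y\in B$. Every $z\in C$ with $e_S(z)>0$ has a nonzero index, so $\Sigma_{yz}\ge\eta$ and $\eta/2\le\beta_z=O^*(\eta)$. If $e_S(y)>0$, then $\sigma_{uy|C}\le-\theta\eta^2/2$. Otherwise $\sigma_{uy|C}\ge\theta\eta^3/2$.

(b) Let $y=v$, and suppose that $e_S(z)>0$ for some $z\in C\cap B$. We have $\beta_z\ge\eta/2$ on $C\cap B$ and $\beta_z=O^*(\eta^2)$ on $S$. Hence $\sigma_{uv|C}\ge\theta\eta^3/4$.

(c) Let $y=v$, with no conflict between $S$ and $S'=C\cap B$. The sum in (5) runs over the nonempty set of $z\in S$ with $e_S(z)>0$. If $B$ is not full, the mirror of (3) shows that these $\beta_z$ have a common sign and absolute value at least $\eta^2/2$. If $B$ is full, then $S'$ has an internal conflict. Otherwise its nonzero indices would form $I$, all indices in $S$ would lie in $I\cup\{0\}$, and $S$ would have no conflict. The mirror of (a), with $e_{S'}(z)=0$, then gives $\beta_z\ge\theta\eta^3/2$ for all these $z$. Either way, $|\sigma_{uv|C}|\ge\theta^2\eta^5/2\ge\eta^8$.

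**Reduction.** Set $c=8c_0+1$. If $\Gamma$ has no independent set of size $g$, the only independence is $u\perp v$. Then $\Sigma$ is faithful to a DAG in which $u$ and $v$ are sources and all other pairs are adjacent. This model lies in $\mathcal N_c$ and has three groups.

If $I$ exists, let $A_I$ and $B_I$ consist of the variables with indices in $I\cup\{0\}$. Order the variables as $u,A_I,B_I,v$, followed by the rest. Let $G_I$ contain all forward edges except those from $u$ to $B_I\cup\{v\}$ and from $A_I$ to $v$.

The d-separations of $G_I$ lie within $\{u,v\}\cup A_I\cup B_I$. They are the triples $(u,y\mid C)$ with $y\in B_I\cup\{v\}$ and $A_I\subseteq C$, together with their mirror images. These are exactly the zeros found above other than $u\perp v$. Hence $\Sigma$ is Markov to $G_I$, which has a single source and therefore one group.

By (F2), $\Sigma$ is a limit of models faithful to $G_I$. Those close enough to $\Sigma$ lie in $\mathcal N_c$, with $(u,v)$ as the exceptional pair. For any fixed sample size, their sample distributions converge in total variation to that of $\Sigma$. An algorithm that succeeds on $\mathcal N_c$ thus outputs $1$ on samples from $\Sigma$ with probability at least $2/3$.

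The matrix $\Sigma$ is computable from $\Gamma$ and $g$ without knowing $I$, and it can be sampled to the required precision in polynomial time. The algorithm would therefore decide whether $I$ exists. □

## B LIMITATIONS

Our lower bounds are worst-case statements about dense graphs, and they do not predict behavior on sparse benchmarks. Theorem 1 uses linearity. When $L<(d-1)/2$ and $d/2-L=o(d)$, we give no matching upper bound. Theorem 3 concerns repeated grouping, and we do not know whether the same separation holds when a single pass already leaves only small groups.
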